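# A Short Proof of Gao's Theorem on Finding a Clarke Subgradient of a Smooth Composition of Max-Type Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f(x)=g(x,\max_{j\in J_1}f_{1j}(x),\dots,\max_{j\in J_m}f_{mj}(x))$, where $x\in\mathbf R^n$, the sets $J_i$ are finite and nonempty, and $g$ and the $f_{ij}$ are continuously differentiable. Gao showed that an element of the Clarke generalized gradient of $f$ can be found by choosing one active index from each maximum in turn, while keeping a system of strict linear inequalities consistent. We give a short proof, valid for every choice that his algorithm permits, starting from the definition of the generalized gradient. It rests on one observation: a nonempty cone defined by finitely many strict linear inequalities contains a translate of every finite set.

*Key words:* Nonsmooth optimization, Clarke generalized gradient, Max-type function.

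## 1. Introduction

Bundle methods and related methods of nonsmooth optimization require a subgradient at each iterate. We consider the problem of supplying one for

$$f(x)=g(x,F_1(x),\dots,F_m(x)),\qquad F_i(x)=\max_{j\in J_i}f_{ij}(x),\tag{1.1}$$

where the $J_i$ are nonempty finite sets, $g\in C^1(\mathbf R^{n+m})$ and $f_{ij}\in C^1(\mathbf R^n)$. No monotonicity of $g$ is assumed. The function $f$ is locally Lipschitz, and its Clarke generalized gradient at $\bar x$ is, by definition [2, Section 2.1],

$$\partial f(\bar x)=\{\xi\mid \xi^Tv\le f^\circ(\bar x;v)\ \ \forall v\in\mathbf R^n\},\qquad 
f^\circ(\bar x;v)=\limsup_{x\to\bar x,\ t\downarrow0}\frac{f(x+tv)-f(x)}{t}.\tag{1.2}$$

Fix $\bar x$, and write

$$J_i(x)=\{j\in J_i\mid f_{ij}(x)=F_i(x)\},\qquad a_{ij}=\nabla f_{ij}(\bar x).$$

Let $\overline J_i\subset J_i(\bar x)$ contain exactly one index for each distinct vector among the $a_{ij}$, $j\in J_i(\bar x)$. To indices $j_i\in\overline J_i$, $i=1,\dots,r$, we attach the system

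$$\overline{\mathrm L}_{j_1\cdots j_r}\qquad (a_{ij}-a_{ij_i})^Ty<0,\quad j\in\overline J_i\setminus\{j_i\},\quad i=1,\dots,r,$$

in the unknown $y\in\mathbf R^n$. A system with no inequalities has solution set $\mathbf R^n$.

Gao and Xia [4] showed that each consistent system $\overline{\mathrm L}_{j_1\cdots j_m}$ yields an element of $\partial f(\bar x)$. Gao [3, Theorem 2.2] proved that such a system can be built one index at a time. His proof starts the construction with two lemmas on extreme points, one of which uses support functions. It continues the construction with a theorem based on the fact that finitely many hyperplanes cannot cover an open cone. It then quotes [4] for membership in $\partial f(\bar x)$.

The closest later work is that of Huang and Ma [6] on vector-valued maxima, extended with a shorter proof by Horta and Roshchina [5] to differences of such maps. Their algorithm chooses the gradients lexicographically. The proof in [5] constructs a direction by a geometric series estimate and shows that the directional derivative is linear on an open cone. It concludes with the inclusion $\partial[F'(x;\cdot)](0)\subset\partial F(x)$ for piecewise smooth maps $F$, due to Pang and Ralph [10]. Methods for wider classes of composite functions are given by Nesterov [9] and by Khan and Barton [7].

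In this paper we prove Gao's theorem, including the part quoted from [4], by translating finite sets into a cone. Translating the gradients of the next maximum and taking the longest vector gives both the first step and the induction step. Translating $\{0,v\}$ gives the inequality in (1.2). The proof needs no separation theorem, covering argument, lexicographic order or result of nonsmooth calculus.

Several ingredients are known. The fact that a farthest point of a set is exposed goes back to Straszewicz [12], and [3] already uses a longest gradient for the first maximum. Linearizing on a cone is the strategy of [5, 6]. The difference quotient in (2.3) below is the one used by Michel and Penot [8]. Our contribution is the translation argument, which reduces the theorem to these elementary computations.

## 2. Algorithm and Main Theorem

We begin with the observation that will be used twice.

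**Lemma 2.1.** *Let $C=\{y\in\mathbf R^n\mid c_l^Ty<0,\ l=1,\dots,p\}$ be nonempty. For every finite set $S\subset\mathbf R^n$ there is a vector $y$ with $y+S\subset C$.*

*Proof.* Take $z\in C$ and $y=\lambda z$. For large $\lambda$, the finitely many numbers $\lambda c_l^Tz+c_l^Ts$, $s\in S$, are all negative. ∎

The following is Algorithm 2.1 of [3], with its steps renumbered. The norm is Euclidean.

**Algorithm 2.1.**

*Step 1.* Given $\bar x$, form the sets $J_i(\bar x)$ and $\overline J_i$, $i=1,\dots,m$.

*Step 2.* If every $\overline J_i$ has a single element $j_i$, go to Step 5.

*Step 3.* Choose $j_1\in\overline J_1$ for which $\|a_{1j_1}\|$ is largest.

*Step 4.* For $r=2,\dots,m$ in turn, test the systems $\overline{\mathrm L}_{j_1\cdots j_{r-1}k}$, $k\in\overline J_r$, and let $j_r$ be any $k$ whose system is consistent.

*Step 5.* Return $\xi=\nabla\varphi(\bar x)$, where $\varphi(x)=g(x,f_{1j_1}(x),\dots,f_{mj_m}(x))$.

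**Theorem 2.1** (Gao [3, Theorem 2.2]). *Let $f$ be as in (1.1) and let $\bar x\in\mathbf R^n$. Whatever choices are made in Algorithm 2.1, every step can be carried out, and the output satisfies $\xi\in\partial f(\bar x)$. If every $\overline J_i$ is a singleton, then $f$ is differentiable at $\bar x$ with gradient $\xi$.*

*Proof.* Let $C_r$ be the solution set of $\overline{\mathrm L}_{j_1\cdots j_r}$, and let $C_0=\mathbf R^n$.

(i) *The algorithm reaches Step 5 with $C_m\ne\emptyset$.* If it jumps there from Step 2, then $C_m=\mathbf R^n$. Otherwise we use induction on $r$. Suppose that $C_{r-1}\neq\emptyset$. By Lemma 2.1, choose $y$ so that all the vectors

$$b_j=y+a_{rj},\qquad j\in\overline J_r,$$

lie in $C_{r-1}$. For $r=1$ take $y=0$. Let $b_k$ be any longest one. These vectors are distinct, so for $j\ne k$,

$$2(a_{rj}-a_{rk})^Tb_k=2(b_j-b_k)^Tb_k=\|b_j\|^2-\|b_k\|^2-\|b_j-b_k\|^2<0.\tag{2.1}$$

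Thus $b_k$ solves $\overline{\mathrm L}_{j_1\cdots j_{r-1}k}$. For $r=1$, this shows that every choice in Step 3 gives $C_1\ne\emptyset$. For $r\ge2$, it shows that Step 4 has an index to choose, and any such choice gives $C_r\neq\emptyset$.

(ii) *If $C_m\ne\emptyset$, then $\xi\in\partial f(\bar x)$.* By continuity, only indices in $J_i(\bar x)$ can attain the maximum $F_i$ near $\bar x$. Hence, as $h\to0$,

$$F_i(\bar x+h)=F_i(\bar x)+\max_{j\in J_i(\bar x)}a_{ij}^Th+o(\|h\|).$$

For $h\in C_m$ the last maximum equals $a_{ij_i}^Th$, because $\overline J_i$ represents every active gradient. So $F_i(\bar x+h)=f_{ij_i}(\bar x+h)+o(\|h\|)$ for such $h$. Since $g$ is locally Lipschitz and $\varphi(\bar x)=f(\bar x)$,

$$f(\bar x+h)=\varphi(\bar x+h)+o(\|h\|)=f(\bar x)+\xi^Th+o(\|h\|),\qquad h\to0,\ h\in C_m.\tag{2.2}$$

Given $v\in\mathbf R^n$, use Lemma 2.1 to choose $y$ with $y,\,y+v\in C_m$. Applying (2.2) to $h=t(y+v)$ and $h=ty$, we get

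$$f^\circ(\bar x;v)\ \ge\ \lim_{t\downarrow0}\frac{f(\bar x+ty+tv)-f(\bar x+ty)}{t}=\xi^T(y+v)-\xi^Ty=\xi^Tv.\tag{2.3}$$

Therefore $\xi\in\partial f(\bar x)$.

Finally, if every $\overline J_i$ is a singleton, then $C_m=\mathbf R^n$, and (2.2) says that $\nabla f(\bar x)=\xi$. ∎

**Remark.** Step 4 makes at most $\sum_{i=2}^m\operatorname{card}\overline J_i$ consistency tests. The bound in [3] is printed with the sum running from $1$ to $m-1$. That form follows if the maxima are numbered so that $\operatorname{card}\overline J_1\ge\operatorname{card}\overline J_m$.

Part (i) also supplies an admissible choice without any tests, as the lexicographic rule of [5, 6] does in its setting. Keep the solution $z\in C_{r-1}$ from the previous stage and put $y=\lambda z$, where

$$\lambda>\max_{c,\,j}\frac{c^Ta_{rj}}{-c^Tz}.$$

Here $c$ ranges over the coefficient vectors of $\overline{\mathrm L}_{j_1\cdots j_{r-1}}$ and $j$ over $\overline J_r$. If that system has no inequalities, put $y=0$. A longest vector $y+a_{rj}$ then gives both $j_r$ and a point of $C_r$.

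The generalized gradient can equivalently be defined as the convex hull of the limits of nearby gradients [1]. The next proposition is not needed for Theorem 2.1. It verifies the conclusion directly under that definition too, using the familiar idea of essentially active pieces [11].

**Proposition 2.1.** *Let $f$ be as in (1.1). If $\overline{\mathrm L}_{j_1\cdots j_m}$ is consistent, then the vector $\xi$ of Step 5 is a limit of gradients of $f$ at points tending to $\bar x$.*

*Proof.* Let $y$ solve the system and put $x_t=\bar x+ty$. If $j\in J_i(\bar x)$ and $a_{ij}\ne a_{ij_i}$, then

$$f_{ij}(x_t)-f_{ij_i}(x_t)=t(a_{ij}-a_{ij_i})^Ty+o(t)<0$$

for small $t>0$. For such $t$, therefore, every $j\in J_i(x_t)$ satisfies $j\in J_i(\bar x)$ and $a_{ij}=a_{ij_i}$.

By continuity, every point has a neighbourhood on which the active sets are contained in its own. Take such an open neighbourhood of $x_t$, of diameter at most $t$, and choose $z_t$ in it to minimize $\sum_i\operatorname{card}J_i(z_t)$. By minimality, the active sets are constant near $z_t$. So $f$ coincides near $z_t$ with a function

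$$g(x,f_{1k_1}(x),\dots,f_{mk_m}(x)),\qquad k_i\in J_i(x_t).$$

There are finitely many such functions. Each is $C^1$ and has gradient $\xi$ at $\bar x$ by the chain rule. Since $z_t\to\bar x$, it follows that $\nabla f(z_t)\to\xi$. ∎

**Example 2.1.** We apply the construction in (i) to the example of [3]. On $\mathbf R^3$, let $f=F_1-F_2F_3$ and $\bar x=0$, where

$$F_1=\max\{x_1+x_2,\ x_1-x_2\},\qquad F_2=\max\{x_1,x_2,x_3\},$$

$$F_3=\max\{\sin x_1,\ x_1^2+\sin x_2,\ x_2+\cos x_3-1\}.$$

We may take $\overline J_1=\{1,2\}$, $\overline J_2=\{1,2,3\}$ and $\overline J_3=\{1,2\}$. The three stages are as follows, with vectors written as rows.

| $r$ | $C_{r-1}$ | $y$ | vectors $b_j$ | $j_r$ |
|---|---|---|---|---|
| 1 | $\mathbf R^3$ | $(0,0,0)$ | $(1,1,0),\ (1,-1,0)$ | 1 |
| 2 | $y_2>0$ | $(1,1,0)$ | $(2,1,0),\ (1,2,0),\ (1,1,1)$ | 2 |
| 3 | $y_2>\max\{0,y_1,y_3\}$ | $(2,4,0)$ | $(3,4,0),\ (2,5,0)$ | 2 |

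Thus $(2,5,0)^T$ solves $\overline{\mathrm L}_{122}$, and

$$\xi=\nabla\big(x_1+x_2-x_2(x_1^2+\sin x_2)\big)\big|_{x=0}=(1,1,0)^T\in\partial f(0),$$

in agreement with [3].
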